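# The Price of Non-Convexity in Energy-Efficient Timely Truck Transportation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A truck serves $K$ tasks in a fixed order under time windows, and chooses paths and speeds to minimize fuel. Liu, Zeng and Chen observed that the least fuel needed for a task is a non-convex function of the time allotted to it. We ask how large this non-convexity can be, and whether it limits what algorithms can achieve. Let $\Gamma$ be the largest ratio between a task's fuel curve and its convex envelope.

Suppose first that roads have no maximum speed and that fuel rates are polynomials of bounded degree with nonnegative coefficients. Then the worst case of $\Gamma$, and of the Lagrangian duality gap for every $K$, is the Pigou bound of selfish routing: $4/3$ for quadratic rates and about $1.626$ for cubic rates.

Our main result concerns the extension in which cargo stays on board for several tasks, subject to ride-time limits. Fix any road network, with or without speed limits, and let every task be a copy of it. Assuming the Unique Games Conjecture, $\Gamma$ is the exact approximation threshold: ratio $\Gamma+\epsilon$ is achievable in polynomial time, and every constant ratio below $\Gamma$ is NP-hard. In contrast, if the limits count driving but not waiting, we give a polynomial-time approximation scheme under the above assumptions on speeds and fuel rates.

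**KEYWORDS:** Energy-efficient transportation, speed planning, duality gap, ride-time limits, hardness of approximation

## 1 INTRODUCTION

Fuel makes up about a quarter of the cost of running a heavy truck, and a truck with time to spare can save much of it by changing its route and slowing down [15]. When there are several tasks, the operator must also decide which task receives the spare time.

Liu, Zeng and Chen [15] formulate this problem as TREK. They point out that dividing the time is a non-convex problem, because the best route for a task changes with its time budget. They give a fully polynomial-time approximation scheme (FPTAS) and a heuristic, SPEED, which puts a price on each task's time. Prices see only the convex envelope of a fuel curve, while the FPTAS works regardless of the curve's shape. Neither algorithm therefore answers the following question.

*How non-convex can a fuel curve be, and when does its non-convexity itself stand in the way of saving fuel?*

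We measure non-convexity by $\Gamma$, the largest ratio between a curve and its convex envelope. Its effect depends on how the tasks are coupled. In [15], the time windows are rewritten as one limit on each run of consecutive tasks. Such limits also arise directly when cargo stays on board past intermediate stops. A limit may count driving alone, or it may count all elapsed time, as for perishable freight. We call these two extensions TREK-D and TREK-R.

**Table 1: Guarantees under the three kinds of coupling.** Entries without a citation are proved here. Elastic tasks have no speed limits and fuel rates that grow with exponent at most $\alpha+1$. The Pigou bound $\Pi(\alpha)$ is defined in (4).

| | Windows only (TREK) | With driving-time limits (TREK-D) | With ride-time limits (TREK-R) |
|---|---|---|---|
| General tasks | FPTAS [15] | $\Gamma+\epsilon$ | $\Gamma+\epsilon$, optimal\* |
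| $\alpha$-elastic tasks | Worst duality gap is $\Pi(\alpha)$ | PTAS | $\Pi(\alpha)+\epsilon$, optimal\* |

\*Assuming the Unique Games Conjecture and P $\ne$ NP.

**Existing studies:**

*Timely truck transportation:* The single-task problem has an FPTAS with fixed speeds [11] and with variable speeds [8]. The guarantee for SPEED in [15] is additive, has a factor $K^2$, and depends on the multipliers that a run produces. Ride-time limits are standard in dial-a-ride problems [4]. With two options per task, driving-time limits amount to interval knapsack covering, which has a constant-factor approximation [14].

*Duality gaps and selfish routing:* It is classical that Lagrangian relaxation convexifies a problem [10] and that its gap is controlled by the non-convexity of the summands [1]. The Pigou bound is the price of anarchy for polynomial latencies [17]. We use the inequality behind it in the form of [5]. The same constant occurs in continuous network design [9].

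*Discrete time-cost tradeoff:* This project scheduling problem is the closest to our main result. Skutella [18] rounds its convex relaxation. Under the Unique Games Conjecture (UGC) [12], Svensson [19] excludes every constant ratio when cost curves are unrestricted, and Daboul, Held and Vygen [6] determine the best ratio for bounded depth within a factor of two. These results do not determine the threshold for a given curve. We start from Svensson's digraphs and adapt his layering. Kumar et al. [13] match hardness with relaxation gaps for monotone constraint problems, where one expensive choice repairs a violated constraint. Here no single task need be able to make such a repair.

**Contributions.**

▷ For $\alpha$-elastic tasks, we show that the worst duality gap of TREK is exactly $\Pi(\alpha)$ for every number of tasks (Thm. 3.2).

▷ For every fixed network, speed limits allowed, we show under the UGC that its non-convexity is the exact approximation threshold of TREK-R on copies of that network (Thm. 4.1). Thus the relaxation behind SPEED, which an FPTAS beats on TREK, gives the best possible ratio on TREK-R. The main new tool is a graph product (Lem. 4.4).

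▷ For $\alpha$-elastic tasks, we give a polynomial-time approximation scheme (PTAS) for TREK-D (Thm. 5.1). For these tasks, the hardness therefore comes from counting waiting time.

We write *UG-hard* for NP-hard assuming the UGC. A recent preprint [16] presents a proof of that conjecture. Granting it, our hardness results are ordinary NP-hardness results.

## 2 MODEL AND PROBLEM FORMULATION

### 2.1 System Model

The highway network is a directed graph. Edge $e$ has a length $D_e>0$, a minimum speed $r_e^l>0$ and a maximum speed $r_e^u\ge r_e^l$. Unlike [15], we also allow $r_e^u=\infty$.

Task $i\in\{1,\dots,K\}$ takes the truck from stop $\sigma_i$ to a different stop $\sigma_{i+1}$. The order is fixed, so the load during each task is known. During task $i$, driving on $e$ at speed $r$ burns fuel at rate $f_{e,i}(r)$. This rate is a polynomial, as in the experiments of [15], and is positive and strictly convex on the allowed speeds. All input numbers are rational.

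A *plan* for task $i$ is a simple path with an allowed speed $r_e$ on each edge. Its *duration* is $\sum_e D_e/r_e$ and its *fuel* is $\sum_e D_e f_{e,i}(r_e)/r_e$. The *fuel curve* $C_i(T)$ is the least fuel of a plan of duration at most $T$, or $\infty$ if there is none. Plans of bounded fuel form a compact set, so this non-increasing function is right-continuous.

For an integer $\alpha\ge1$, task $i$ is *$\alpha$-elastic* if its edges have no maximum speed and $f_{e,i}(sr)\le s^{\alpha+1}f_{e,i}(r)$ for all $s\ge1$ and all allowed $r$. The inequality holds for every polynomial of degree at most $\alpha+1$ with nonnegative coefficients. Aerodynamic drag corresponds to $\alpha=2$. Driving a plan $s$ times faster then multiplies its fuel by at most $s^\alpha$, so

$$C_i(T/s)\le s^\alpha C_i(T)\qquad(s\ge1). \tag{1}$$

### 2.2 Problem Formulation

Let $t_i$ be the duration of the plan for task $i$. Let $x_i$ be the departure time from $\sigma_i$, and $y_i$ the delivery time at $\sigma_{i+1}$. TREK minimizes total fuel subject to

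$$T_i^{\rm out}\le x_i,\qquad x_i+t_i\le y_i\le T_{i+1}^{\rm in},\qquad y_i\le x_{i+1}\ \ (i<K). \tag{2}$$

The two extensions add limits $B_{ij}$ for any given pairs $i\le j$:

- **TREK-D** requires $t_i+\dots+t_j\le B_{ij}$.
- **TREK-R** requires $y_j-x_i\le B_{ij}$.

By [15, Thm. 4.1], constraints (2) are equivalent to driving-time limits with $B_{ij}=T_{j+1}^{\rm in}-T_i^{\rm out}$.

In each problem, let $Q$ be the set of vectors $t\ge0$ for which feasible times $x,y$ exist. This is a polyhedron, and it is closed under decreasing coordinates. We consider only feasible instances. The optimal fuel is

$$\mathrm{OPT}=\min_{t\in Q}\sum_i C_i(t_i).$$

### 2.3 Measuring Non-Convexity

A *mixture* is a probability distribution on finitely many plans of one task. The convex envelope $\check C(T)$ of a fuel curve $C$ is the infimum of the mean fuel over mixtures of mean duration at most $T$. Mixtures of two plans suffice, since the weights satisfy only two linear constraints. Define

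$$\Gamma(C)=\sup_{T:\,C(T)<\infty}\frac{C(T)}{\check C(T)},\qquad \mathrm{REL}=\inf_{t\in Q}\sum_i\check C_i(t_i). \tag{3}$$

For an instance, write $\Gamma=\max_i\Gamma(C_i)$.

Consider the five-node example of [15, Sec. 2.3]. Its curve takes the values $8,7,5,4$ on $[1,2)$, $[2,3)$, $[3,4)$ and $[4,\infty)$. Its envelope interpolates $(1,8)$, $(3,5)$ and $(4,4)$. Hence $\Gamma(C)=7/5$, approached as $T\uparrow3$.

## 3 THE DUALITY GAP OF TREK

### 3.1 Rounding the Relaxation

We use the single-task FPTAS in the following form [8, 11, 15]. Given $U$ and $\epsilon$, one can compute a *menu* of plans in time polynomial in the input size and $1/\epsilon$. For every plan of fuel $c\le U$, the menu contains a plan that takes no longer and uses fuel at most $(1+\epsilon)c$.

To obtain the menu, replace each edge by fixed-speed copies at geometrically spaced fuel levels, rounding speeds upward to rationals. Then run the cost-rounding dynamic program at each binary scale of path cost.

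**Algorithm 1: RETIME**

1. Find a feasible solution from fastest paths. A linear program determines sufficient speeds on roads without a limit. Let $U$ be the fuel of this solution, and compute the menus.
2. By linear programming, choose a mixture from each menu so that the mean durations $\tau$ lie in $Q$ and the total mean fuel is least.
3. Give each task $i$ its cheapest menu plan of duration at most $\tau_i$.
4. Return the cheaper of the solutions from lines 1 and 3.

The following theorem is the usual convexification argument in multiplicative form.

**Theorem 3.1.** *In each of the three problems, $\mathrm{REL}\le\mathrm{OPT}\le\Gamma\cdot\mathrm{REL}$, and RETIME has ratio $(1+\epsilon)^2\Gamma$ in time polynomial in the input size and $1/\epsilon$. For TREK, $\mathrm{REL}$ is the value of the Lagrangian dual of [15]. If all $K$ tasks have curve $C$, the supremum of $\mathrm{OPT}/\mathrm{REL}$ over time windows is $\Gamma(C)$.*

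*Proof.* See Appendix 7.1. □

### 3.2 The Pigou Bound

Define

$$\Pi(\alpha)=\frac{1}{1-\alpha(\alpha+1)^{-1-1/\alpha}}. \tag{4}$$

**Theorem 3.2.** *Every $\alpha$-elastic task satisfies $\Gamma(C)\le\Pi(\alpha)$. Networks of two parallel roads, whose fuel rates have degree $\alpha+1$ and nonnegative coefficients, approach this bound. Hence, for every $K$, the supremum of the duality gap of TREK with $\alpha$-elastic tasks is $\Pi(\alpha)$.*

*Proof.* See Appendix 7.2. □

Line 3 of RETIME is needed for this ratio. SPEED returns only plans that minimize fuel plus a price times duration. Appendix 7.2 shows that all feasible plans of that kind can lose a factor arbitrarily close to $\alpha+1$, even for one task.

## 4 THE APPROXIMATION THRESHOLD OF TREK-R

### 4.1 Main Result

Fix a network with a source, a destination and fuel curve $C$. Let TREK-R$(C)$ consist of the instances whose tasks run over copies of this network joined in series. Only the number of tasks, the windows and the ride-time limits vary.

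**Theorem 4.1.** *Fix any network, with or without speed limits. For every $\epsilon>0$, TREK-R$(C)$ has a polynomial-time $(\Gamma(C)+\epsilon)$-approximation. For every $1\le\gamma<\Gamma(C)$, it is UG-hard to approximate within $\gamma$.*

*Proof.* See Appendix 7.4. □

The threshold for the five-node example is therefore $7/5$. Combining Thms. 3.1, 3.2 and 4.1 also gives the threshold for the whole elastic class.

**Corollary 4.2.** *TREK-R with $\alpha$-elastic tasks has a polynomial-time $(\Pi(\alpha)+\epsilon)$-approximation, and is UG-hard to approximate within any constant below $\Pi(\alpha)$.*

### 4.2 Digraphs with a Hidden Rotation

Take a mixture of a fast and a slow plan that nearly attains $\Gamma(C)$ at time $\tau$. We turn the vertices of a digraph into tasks, so that delay relative to $\tau$ accumulates along its arcs. If the digraph hides a cyclic labelling, the tasks can rotate between the two plans and pay the mixture's fuel. If every large vertex set contains a cycle, almost no task can take appreciably longer than $\tau$.

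A *$(k,\zeta)$-labelling* of a digraph is a map $\varphi$ from its vertices to $\mathbb Z_k\cup\{*\}$ with two properties:

- Each residue labels at least a $(1-\zeta)/k$ fraction of the vertices.
- Every arc $v\to v'$ between unstarred vertices has $\varphi(v')=\varphi(v)+1$.

A digraph is *$\zeta$-cyclic* if every set containing at least a $\zeta$ fraction of its vertices contains a directed cycle. Loops count as cycles.

**Theorem 4.3 (Svensson [19]).** *For all $k\ge2$ and $\zeta>0$, it is UG-hard to distinguish digraphs that have a $(k,\zeta)$-labelling from $\zeta$-cyclic digraphs.*

This is Theorem 4.2 in the arXiv version of [19]. The condition on arcs is the "key observation" in the proof of Lemma 4.3 there.

### 4.3 Thickening the Exceptions

Starred vertices interrupt the rotation, so they must cancel the delay that has accumulated. One fast task can do this when the curve may be chosen freely, as in [19]. For a given curve it may be unable to. In the extremal example for cubic rates, delay varies over a range of about $\sqrt3\,\tau$, while one task saves less than $\tau$.

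We therefore make stars occur in long runs. Call a labelling *$h$-thick* if every walk that steps from an unstarred vertex to a starred one meets at least $h$ starred vertices, counted with repetition, before its next unstarred vertex.

**Lemma 4.4.** *For all $k\ge2$, $h\ge1$ and $\delta>0$, it is UG-hard to distinguish digraphs that have an $h$-thick $(k,\delta)$-labelling from $\delta$-cyclic digraphs.*

*Proof.* See Appendix 7.3. □

The construction runs many copies of Svensson's digraph and advances one copy at each step. A second digraph, with no short cycles, decides which copy moves. A copy that reaches a star must then remain there for $h$ steps.

## 5 A PTAS FOR TREK-D

**Theorem 5.1.** *For every fixed $\alpha$, TREK-D with $\alpha$-elastic tasks has a PTAS.*

*Proof.* See Appendix 7.7. □

This also covers TREK-R with $\alpha$-elastic tasks when all earliest departure times are zero, since the truck then never needs to wait. Cor. 4.2 thus needs both ride-time limits and earliest departure times.

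Absorb the windows into the limits, so that

$$Q=\Big\{t\ge0:\ \sum_{i\in I}t_i\le B_I\text{ for every interval }I\text{ of tasks}\Big\}.$$

Fix a rational $\epsilon\in(0,1/2]$. The first step leaves each task a constant number of possible durations.

**Lemma 5.2.** *For $\alpha$-elastic tasks, there are constants $A$ and $M$, depending only on $\alpha$ and $\epsilon$, for which one can compute powers of two $u_1,\dots,u_K$ in polynomial time such that:*

*(a) $u\in2\epsilon Q$ and $\sum_iC_i(u_i)\le A\cdot\mathrm{OPT}$;*

*(b) some $z^*\in\{1,\dots,M\}^K$ satisfies $(z_i^*u_i)_i\in(1+2\epsilon)Q$ and $\sum_iC_i(z_i^*u_i)\le(1+\epsilon)\mathrm{OPT}$.*

*Proof.* See Appendix 7.5. □

The second step chooses among these durations. It remembers older driving more coarsely, in the manner of exponential histograms [7].

**Lemma 5.3.** *Fix $M$ and $\epsilon$. We are given positive integers $u_1,\dots,u_n$ with sum $X$, a cost for each choice $z_i\in\{1,\dots,M\}$, and satisfiable interval constraints $\sum_{i\in I}z_iu_i\le B'_I$. In time polynomial in $X$ and the input size, one can find a vector $z$ that costs at most the optimum and satisfies the constraints with bounds $B'_I/(1-\epsilon)$.*

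*Proof.* See Appendix 7.6. □

## 6 CONCLUSION

The ratio between a fuel curve and its convex envelope determines the worst duality gap of TREK. Under the UGC, it also determines the best polynomial-time guarantee once cargo has ride-time limits. For elastic tasks its worst value is the Pigou bound, and a PTAS exists if the limits ignore waiting.

These are worst-case results, and our hard instances have many ride-time limits in force at once. We leave open the case of few simultaneous limits, and whether TREK-D has a PTAS under speed limits.

## 7 APPENDIX

### 7.1 Proof to Thm. 3.1

If $\check C_i(T)$ is finite, some plan has duration at most $T$, so $C_i(T)$ is finite. Thus $\check C_i\le C_i\le\Gamma\check C_i$ everywhere. Minimizing over $Q$ gives $\mathrm{REL}\le\mathrm{OPT}\le\Gamma\cdot\mathrm{REL}$.

**The algorithm.** Replacing each plan of an optimal solution by a matching menu plan preserves feasibility. The linear program therefore has value at most $(1+\epsilon)\mathrm{OPT}$, and

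$$\sum_iC_i(\tau_i)\le(1+\epsilon)\Gamma\cdot\mathrm{OPT}.$$

Line 3 is well defined because some plan in the $i$th mixture has duration at most $\tau_i$. Its solution is feasible because $\tau\in Q$.

If some $C_i(\tau_i)$ exceeds $U$, the solution from line 1 already meets the claimed ratio. Otherwise line 3 spends at most $(1+\epsilon)C_i(\tau_i)$ on each task.

**The dual.** The dual function of [15] minimizes a linear combination of fuel and duration for each task. It is unchanged when plans are replaced by mixtures, so it is also the dual function of the convex program defining REL. By convex duality, the two values agree provided REL is lower semicontinuous in the right-hand sides.

To check this, take a sequence of two-plan mixtures of bounded mean fuel, and pass to a subsequence on which the weights converge. Plans of positive limiting weight have bounded fuel, so they converge along a further subsequence. The other plans contribute nonnegative fuel and vanishing mean duration, because minimum speeds are positive. The limiting mixture has the limiting duration and no more than the limiting fuel, as required.

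**Tightness.** The windows $x_i\ge(i-1)T$ and $y_i\le iT$ give $Q=[0,T]^K$. Then $\mathrm{OPT}/\mathrm{REL}=C(T)/\check C(T)$. Rational $T$ suffice by right-continuity. □

### 7.2 Proof to Thm. 3.2

**Upper bound.** Differentiation gives

$$\beta:=\max_{s\ge1}\frac{1-s^{-\alpha}}{s}=\alpha(\alpha+1)^{-1-1/\alpha}.$$

Fix $T$ and a plan of duration $t$ and fuel $c$. If $t\le T$, then $c\ge C(T)$. If $t>T$, then (1) gives $c\ge(t/T)^{-\alpha}C(T)$. In both cases,

$$c\ge(1-\beta t/T)\,C(T).$$

Averaging over a mixture of mean duration at most $T$ yields $\check C(T)\ge(1-\beta)C(T)$.

**Lower bound.** Let $\theta>0$ be a small rational. Take two parallel roads of unit length, with minimum speed $1/2$ and fuel rates $r^{\alpha+1}$ and $r+(\theta r)^{\alpha+1}$. At duration $t\in(0,2]$ their fuels are

$$t^{-\alpha}\qquad\text{and}\qquad1+\theta^{\alpha+1}t^{-\alpha}.$$

Thus $C(1)=1$. Put $p=(\alpha+1)^{-1/\alpha}\ge1/2$. Mix the first road at duration $(1-\theta)/p$, with weight $p$, and the second road at duration $\theta$. The mean duration is at most 1. As $\theta\to0$, the mean fuel tends to $p^{\alpha+1}+1-p=1-\beta$. The claim about duality gaps now follows from Thm. 3.1. □

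**The remark on SPEED.** On the same network, take a deadline $T<(\alpha+1)^{1/\alpha}$. Suppose the first road, at duration $t\le T<2$, minimizes fuel plus $\mu$ times duration. Then $\mu=\alpha t^{-\alpha-1}$ and the minimum is $(\alpha+1)t^{-\alpha}$.

The second road at duration $\theta t$ has value $1+\theta(\alpha+1)t^{-\alpha}$. This is smaller once $(1-\theta)(\alpha+1)T^{-\alpha}>1$, a contradiction. So, for small $\theta$, every feasible price-minimizing plan uses the second road and has fuel above 1, whereas $\mathrm{OPT}\le T^{-\alpha}$. Let $T$ tend to $(\alpha+1)^{1/\alpha}$.

### 7.3 Proof to Lem. 4.4

We may assume $\delta<1$.

**The steering digraph.** We need a fixed $(\delta/2)$-cyclic digraph $H$ with no directed cycle of length at most $h$. It exists by a standard deletion argument (cf. [3]).

On $n$ vertices, include each non-loop arc independently with probability $p=(\ln n)^2/n$. Put $s=\lceil\delta n/4\rceil$. An acyclic set has a topological order, so the probability that some $s$-set is acyclic is at most

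$$n^s(1-p)^{\binom s2}=o(1).$$

The expected number of cycles of length at most $h$ is at most $h(\ln n)^{2h}=o(n)$. For large $n$, some outcome therefore has no acyclic $s$-set and at most $n/2$ short cycles. Deleting a vertex from each short cycle gives $H$. Name its vertices $1,\dots,d$.

**The product.** Put $\zeta=\delta/(d\,2^{d+1})$. Let $G$, with vertex set $V$, be an instance of Thm. 4.3. Define a digraph $J$ on $V^d\times\{1,\dots,d\}$. It has an arc $(u,j)\to(u',j')$ exactly when:

- $j\to j'$ is an arc of $H$;
- $u_{j'}\to u'_{j'}$ is an arc of $G$; and
- $u_i=u'_i$ for all $i\ne j'$.

Since $d$ is constant, $J$ is constructed in polynomial time.

**Completeness.** Let $\varphi$ be a $(k,\zeta)$-labelling of $G$. Give $(u,j)$ a star if some coordinate of $u$ is starred. Otherwise give it the label $\sum_i\varphi(u_i)\bmod k$.

An arc between unstarred vertices increases this sum by one. Each residue labels a fraction of at least

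$$k^{d-1}\Big(\frac{1-\zeta}{k}\Big)^d\ge\frac{1-d\zeta}{k}\ge\frac{1-\delta}{k}.$$

Suppose a walk steps from an unstarred vertex to a starred vertex $(u,j)$. Only coordinate $j$ changed, so $u_j$ is starred. Since $H$ has no closed walk of length at most $h$, coordinate $j$ cannot move during the next $h$ steps. The labelling is therefore $h$-thick.

**Soundness.** Let $G$ be $\zeta$-cyclic, and let $S$ contain at least a $\delta$ fraction of the vertices of $J$. Write $S_u=\{j:(u,j)\in S\}$. At least a $\delta/2$ fraction of the points $u$ have $|S_u|\ge\delta d/2$. By the pigeonhole principle there are sets $Z\subseteq\{1,\dots,d\}$ and $U\subseteq V^d$ with

$$U\times Z\subseteq S,\qquad |Z|\ge\delta d/2,\qquad |U|\ge\delta2^{-d-1}|V|^d=d\zeta|V|^d.$$

We now prune $U$. Suppose a remaining point $u$ has a coordinate $j$ such that no move of that coordinate along an arc of $G$ leads to a remaining point. Delete $u$ and charge it to the line through $u$ in direction $j$. Repeat while possible.

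Identify a line with $V$, and list the points charged to it in order of deletion. None has an arc to itself or to a later point of the list. These points form an acyclic set in $G$, so there are fewer than $\zeta|V|$ of them. There are $d|V|^{d-1}$ lines, so fewer than $d\zeta|V|^d$ points are deleted.

A nonempty set $U'$ therefore survives. From each of its points, every coordinate can be moved along some arc without leaving $U'$.

The set $Z$ contains a cycle of $H$. Follow this cycle repeatedly, each time moving the prescribed coordinate within $U'$. This gives an infinite walk of $J$ inside the finite set $U'\times Z\subseteq S$. Hence $S$ contains a cycle. □

### 7.4 Proof to Thm. 4.1

The algorithm is RETIME. For hardness, fix $1\le\gamma<\Gamma(C)$.

**Constants.** By (3), there are a time $T$ and a two-plan mixture of mean duration at most $T$ whose mean fuel is less than $C(T)/\gamma$. Let its plans have durations $t_1\le t_2$ and fuels $c_1,c_2$.

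Use right-continuity to increase $T$ slightly, and then perturb the weights to rationals. We obtain rationals $\tau,\eta>0$ and integers $k\ge2$ and $0\le a\le k$ such that

$$(k-a)t_1+at_2<k\tau,\qquad C(\tau+\eta)>\gamma\bar c,\qquad\text{where }\ \bar c=\frac{(k-a)c_1+ac_2}{k}. \tag{5}$$

In particular $t_1<\tau$. Thus $c_1\ge C(\tau+\eta)>\bar c$, and so $c_1>c_2$. Set

$$W=\lceil kt_2\rceil,\qquad P=\tau+W,\qquad h=\Big\lceil\frac{W}{\tau-t_1}\Big\rceil.$$

Choose a rational $\delta>0$ with

$$(1-2\delta)\,C(\tau+\eta)>\gamma(\bar c+\delta c_1). \tag{6}$$

All these constants depend only on the network and on $\gamma$.

**The instance.** Let $J$ be an $N$-vertex instance of Lem. 4.4, and put $L=\lceil NP/(\eta\delta)\rceil$. Create a task $(v,\ell)$ for each vertex $v$ and each layer $\ell\in\{1,\dots,L\}$, so that $K=NL$. The truck serves the layers in *decreasing* order, with an arbitrary order inside each layer.

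The $i$th task has the window $x_i\ge iP$, $y_i\le(i+1)P$. These windows imply $y_i\le x_{i+1}$.

For every arc $v\to v'$ and all $\ell<\ell'$, let $i$ be the position of $(v',\ell')$ and $j$ the position of $(v,\ell)$. Then $i<j$, and we impose the ride-time limit

$$y_j-x_i\le(j-i)P+\tau.$$

Define the starting delay $s=x_i-iP$ and the finishing delay $g=y_i-iP-\tau$ of the $i$th task. If $t$ denotes its duration, the constraints are exactly

$$s\ge0,\qquad s+t-\tau\le g\le W\qquad\text{for every task}, \tag{7}$$

$$g(v,\ell)\le s(v',\ell')\qquad\text{for every arc }v\to v'\text{ and all }\ell<\ell'. \tag{8}$$

The instance is always feasible: use plan 1 with $s=g=0$ everywhere.

**Completeness.** Suppose $J$ has an $h$-thick $(k,\delta)$-labelling. In every layer, give plan 2 to the vertices with labels $0,\dots,a-1$. Give plan 1 to all others, including the starred ones. Let $e(v)$ be the chosen duration minus $\tau$. The *excess* of a walk is the sum of $e$ over its vertices, counted with repetition.

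We claim that every walk has excess at most $W$. Split it into maximal starred and unstarred runs.

- Any $k$ consecutive vertices of an unstarred run carry every residue once, so they have negative excess by (5). The whole run thus has excess at most $kt_2\le W$.
- A starred run between two unstarred runs has at least $h$ vertices. Its excess is at most $-h(\tau-t_1)\le-W$.
- Every other starred run has negative excess.

Each unstarred run after the first is cancelled by the starred run before it, which proves the claim.

Let $g(v)$ be the supremum of the excesses of walks ending at $v$. Let $s(v)$ be the maximum of $0$ and the values of $g$ at the in-neighbours of $v$. Then $g(v)=s(v)+e(v)\le W$, and $g(v)\le s(v')$ for every arc $v\to v'$. Using these delays in every layer satisfies (7) and (8).

At least a $(1-\delta)a/k$ fraction of the tasks use the cheaper plan 2. Therefore

$$\mathrm{OPT}\le K(\bar c+\delta c_1). \tag{9}$$

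**Soundness.** Suppose $J$ is $\delta$-cyclic, and consider any feasible solution. Call a task *slow* if its duration exceeds $\tau+\eta$. For $0\le\ell\le L$, define

$$m_v(\ell)=\max\{-\tau,\ g(v,1),\dots,g(v,\ell)\},\qquad\Phi(\ell)=\sum_v m_v(\ell).$$

Each $m_v$ is non-decreasing and lies in $[-\tau,W]$. Thus $\Phi(L)-\Phi(0)\le NP$.

For an arc $v\to v'$, constraints (7) and (8) give $s(v',\ell)\ge m_v(\ell-1)$. If $(v',\ell)$ is slow, it follows that

$$m_{v'}(\ell)\ge g(v',\ell)>m_v(\ell-1)+\eta.$$

If layer $\ell$ has at least $\delta N$ slow tasks, their vertices contain a cycle. Summing the last inequality around that cycle, and using monotonicity at the other vertices, gives $\Phi(\ell)-\Phi(\ell-1)>\eta$.

There are consequently at most $NP/\eta\le\delta L$ such layers, and at most $2\delta K$ slow tasks in total. Every other task uses fuel at least $C(\tau+\eta)$, so

$$\mathrm{OPT}\ge(1-2\delta)K\,C(\tau+\eta). \tag{10}$$

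By (6), a $\gamma$-approximation distinguishes (9) from (10). □

**Remark on project scheduling.** Give job $(v,\ell)$ the starting time $s+\ell\tau$ and the finishing time $g+(\ell+1)\tau$. Then (8) becomes a precedence constraint with the nonnegative lag $(\ell'-\ell-1)\tau$, and (7) gives a release time and a due time. Free jobs of fixed duration express all of these under one project deadline. Hence, under the UGC, $\Gamma(C)$ is also the exact threshold of the deadline time-cost tradeoff problem when all other jobs share one list of positive time-cost pairs with curve $C$. RETIME supplies the upper bound unchanged.

### 7.5 Proof to Lem. 5.2

By Thms. 3.1 and 3.2, we can compute a solution with durations $\tau\in Q$ and fuels $w_i$ such that $w:=\sum_iw_i\le2\Pi(\alpha)\mathrm{OPT}$.

Compute a positive vector $\xi\in Q$ that maximizes $\sum_iw_i\ln\xi_i$ up to additive error $w$. The ellipsoid method does this in polynomial time. The singularity at zero causes no difficulty, because first-order optimality shows that the exact maximizer has $\xi_i\ge(w_i/w)\min_IB_I$.

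Let $u_i$ be the largest power of two that is at most $\epsilon(\tau_i+\xi_i)$. Then $u\in2\epsilon Q$. Since $u_i\ge\epsilon\tau_i/2$, inequality (1) gives

$$C_i(u_i)\le(2/\epsilon)^\alpha w_i.$$

This proves (a) with $A=2\Pi(\alpha)(2/\epsilon)^\alpha$.

Let $t^*$ be the durations of an optimal solution. Since $(\xi+t^*)/2\in Q$, the choice of $\xi$ implies

$$\sum_iw_i\ln(1+t_i^*/\xi_i)\le(1+\ln2)w\le2w.$$

Call task $i$ *long* if $t_i^*>Mu_i$. As $u_i\ge\epsilon\xi_i/2$, the long tasks have total weight at most $2w/\ln(1+M\epsilon/2)$.

Set $z_i^*=1$ for long tasks and $z_i^*=\lceil t_i^*/u_i\rceil$ for the others. Then $z_i^*u_i\le t_i^*+u_i$, so these durations lie in $(1+2\epsilon)Q$. Their fuel is at most

$$\mathrm{OPT}+\frac{2w(2/\epsilon)^\alpha}{\ln(1+M\epsilon/2)}\le\Big(1+\frac{2A}{\ln(1+M\epsilon/2)}\Big)\mathrm{OPT}.$$

A sufficiently large constant integer $M$ gives (b). □

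### 7.6 Proof to Lem. 5.3

Put $X_i=u_1+\dots+u_i$, with $X_0=0$. A vector $z$ defines a function $Y$ on $\{0,\dots,X\}$ by $Y(0)=0$ and

$$Y(p)-Y(p-1)=z_i\qquad(X_{i-1}<p\le X_i).$$

The sum constrained on the interval $[i,j]$ is $Y(X_j)-Y(X_{i-1})$.

**States.** Let $q=\lceil2(M+1)/\epsilon\rceil$. The *summary* at $p$ consists of $Y(p)$ and the integers $\lfloor Y(a2^\ell)/2^\ell\rfloor$ for

$$0\le\ell\le\log_2X,\qquad\max\{0,\lfloor p/2^\ell\rfloor-q\}\le a\le\lfloor p/2^\ell\rfloor.$$

For each $\ell$, the last integer has at most $M+1$ possible values given $Y(p)$, and consecutive integers differ by a number in $\{1,\dots,M\}$. The number of summaries at $p$ is thus at most

$$(MX+1)(M+1)^{(q+1)(1+\log_2X)},$$

which is polynomial in $X$.

The summary at $X_j$ and the choice $z_{j+1}$ determine the summary at $X_{j+1}$. Indeed, the entries needed at old points are already stored, and $Y$ is known exactly at the new points.

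**Estimating an interval.** Given $p'<p$, let $\ell\ge0$ be least with $q2^\ell\ge p-p'$. The summary at $p$ contains the entry for $a=\lfloor p'/2^\ell\rfloor$. If $\ell=0$, this entry is $Y(p')$. Otherwise put

$$\widehat Y=2^\ell\big(\lfloor Y(a2^\ell)/2^\ell\rfloor+M+1\big).$$

Since $2^\ell<2(p-p')/q$, we have

$$0\le\widehat Y-Y(p')\le(M+1)2^\ell\le\epsilon(p-p')\le\epsilon\big(Y(p)-Y(p')\big).$$

In both cases, the summary gives an estimate of $Y(p)-Y(p')$ that lies between $1-\epsilon$ times the true value and the true value.

**The dynamic program.** Form the layered graph of summaries at $X_0,\dots,X_n$, with each transition carrying the cost of its choice. Discard a summary at $X_j$ if its estimate for some interval $[i,j]$ exceeds that interval's bound. Every feasible vector survives, and every surviving vector obeys the bounds $B'_I/(1-\epsilon)$. A shortest path gives the required vector. □

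### 7.7 Proof to Thm. 5.1

Apply Lem. 5.2. Using menus, compute for every $i$ and $z\in\{1,\dots,M\}$ a plan of duration at most $zu_i$ and fuel $c_i(z)\le(1+\epsilon)C_i(zu_i)$. The units $u_i$ may differ exponentially, so we first separate their scales by shifting [2].

Put $R=KM/\epsilon$ and $b=\lceil2A/\epsilon\rceil$. The *band* of task $i$ is $\lfloor\log_Ru_i\rfloor$. By Lem. 5.2(a), we can find a residue modulo $b$ such that the tasks whose bands have that residue satisfy $\sum c_i(1)\le\epsilon\,\mathrm{OPT}$. Freeze these tasks at $z_i=1$.

Group the remaining tasks by the runs of $b-1$ bands between consecutive frozen bands. Units in different groups differ by a factor greater than $R$. Within one group, division by the smallest unit gives integers whose sum is at most $KR^b$, which is polynomial in $K$.

Apply Lem. 5.3 to each group $\mathcal G$, keeping the task order and using the constraints

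$$\sum_{i\in I\cap\mathcal G}z_iu_i\le(1+2\epsilon)B_I\qquad\text{for every interval }I.$$

These are interval constraints on the group, and $z^*$ satisfies them. The combined vector $z$, including the frozen tasks, therefore uses fuel at most $\big((1+\epsilon)^2+\epsilon\big)\mathrm{OPT}$.

Fix an interval $I$ and put $S=(1+2\epsilon)B_I/(1-\epsilon)$. Its driving time has three parts.

- The frozen tasks contribute at most $2\epsilon B_I$, because $u\in2\epsilon Q$.
- The highest group that meets $I$, if there is one, contributes at most $S$.
- Let $i$ be a task of that group in $I$. All lower groups together contribute at most $KMu_i/R=\epsilon u_i\le\epsilon S$.

The durations thus lie in $sQ$, where

$$s=\frac{(1+\epsilon)(1+2\epsilon)}{1-\epsilon}+2\epsilon=1+O(\epsilon).$$

Drive every plan $s$ times faster. All windows and limits now hold exactly, and the fuel is at most $s^\alpha\big((1+\epsilon)^2+\epsilon\big)\mathrm{OPT}$. For fixed $\alpha$, this factor tends to 1 as $\epsilon\to0$. □
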